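# On the Least Resilient Networks in Threshold Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the resilience measure that Adam, Dahleh and Ozdaglar introduced for linear threshold dynamics in which players may switch actions repeatedly. The measure is the least investment in thresholds that lets a connected network of $n$ players recover from every deviation of at most $K$ players. It never exceeds $n/2$, and cycles meet this bound once half of the players may deviate. We ask how close to the bound a network can remain when $K$ is much smaller than $n$, and provide three sets of results.

We first answer the question with the sharp exponent. The largest network that meets the bound has $2^{K/5+O(\log^2K)}$ players. For $K\ge 50$ and $n\ge 2^{K/5+c\log^2K}$, where $c$ is an absolute constant, the maximum of the measure is $n/2-n\,2^{-K/5+O(\log^2K)}$. Trees of five-player cliques realize the exponent. We then show that the largest triangle-free network that meets the bound has only $K^{2-o(1)}$ players. We finally show that, with $K$ part of the input, it is NP-hard to decide whether a regular network falls below the bound.

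## 1 Introduction

A network of coordinating agents may absorb a local disturbance, or it may keep the disturbance alive forever. In the linear threshold model of Granovetter [10], the outcome depends on the graph and on how many deviating neighbors each agent tolerates. A planner who pays to raise these tolerances would expect small disturbances to be cheaper to guard against than large ones.

Adam, Dahleh and Ozdaglar [1] quantify this cost by a resilience measure $\mu^K(G)$. It is the least total investment under which the network $G$ recovers from any $K$ deviations, so a high value marks a fragile network. They prove that $\mu^K(G)\le n/2$ over $n$ players, using an allocation that recovers even when everybody deviates. Their examples of equality, cycles and complete graphs, have at most $2K$ players. For longer cycles they find that the measure falls below $n/2$ by $\frac12\lfloor n/(2K+1)\rfloor$.

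In this paper, we ask how much a planner is guaranteed to save, relative to $n/2$, by knowing that at most $K$ players deviate. We provide three sets of results.

We establish that the guaranteed saving is exponentially small in $K$, and we determine the exponent. On some networks, guarding against $5\log_2 n+15$ deviations already costs the full $n/2$. The constant $5$ cannot be lowered. Over networks that are large enough in terms of $K$, the least saving per player is $2^{-K/5+O(\log^2K)}$, against roughly $1/(4K)$ on a cycle. The two directions use different tools. When the nodes of a regular multigraph are replaced by cliques, we show that each unit of tolerance saved requires its own long path in the multigraph. Conversely, we show that every large network either is irregular enough to yield a saving, or contains many small structures that start the recovery wherever the deviations occur.

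We then show that the exponential behavior requires triangles. A triangle-free network that meets the bound has at most $4K^2$ players, and the exponent $2$ is optimal.

Finally, the link with long paths shows that the measure is NP-hard to compute, even on regular graphs, when $K$ is part of the input.

The paper is related to work on interventions in threshold models. Cordasco et al. [5] and Como, Durand and Fagnani [4] study the cheapest change of thresholds that produces a full cascade. In [4] convergence is required from every initial profile, which corresponds to $K=n$, and the problem is reduced to choosing an order on the players. We also use orders, but our savings come from departing from them. Khoshkhah and Zaker [12] and Dourado et al. [6] distribute a threshold budget so as to make a full cascade hard to seed. Blume et al. [3] compare regular graphs by their risk of failure under random thresholds. In these last three works each agent switches at most once. The obstructions to recovery that we use are the cohesive sets of Morris [14], with heterogeneous thresholds as in [2]. We know of no earlier bounds on the maximum of $\mu^K$ beyond those in [1].

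Our methods also draw on the study of large induced trees, begun by Erdős, Saks and Sós [7] and continued by Matoušek and Šámal [13] and by Fox, Loh and Sudakov [8]. Cliques arranged along a tree appear in [7] as graphs with only logarithmic induced trees. The rooted induction of Section 5.2 follows the scheme of [8], although it tracks a different quantity and must preserve the leading constant. Section 6 uses a theorem of [8] and adapts an example from that paper.

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove the two directions of the main theorem and may be read independently. Section 6 treats triangle-free networks, Section 7 treats complexity, and Section 8 concludes.

## 2 Model

### 2.1 The Resilience Measure

A *network* is a connected simple undirected graph $G$ on $n\ge2$ players, with edge set $E$. We denote the degree of player $i$ by $d_i$. For a set $X$ of players, $\mathcal N(X)$ is the set of players with a neighbor in $X$. Logarithms are in base $2$.

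Each player has a type $q_i\in[0,1]$ and plays black or white. All players update simultaneously. Player $i$ plays black exactly when more than $q_id_i$ of its neighbors were black at the previous step. For a positive integer $K$, the types are *$K$-recovering* if every profile with at most $K$ black players leads to the all-white profile. The resilience measure $\mu^K(G)$ of [1] is the minimum of $\sum_i q_i$ over all $K$-recovering types.

**Definition 2.1.** The *saving* of $G$ is $\sigma^K(G)=n/2-\mu^K(G)$. We say that $G$ *meets the bound* if $\sigma^K(G)=0$.

### 2.2 From Types to Tolerances

The dynamics depend only on the *tolerances* $m_i=\lfloor q_id_i\rfloor$. Hence $\mu^K(G)$ is the minimum of the *cost* $\sum_i m_i/d_i$ over all $K$-recovering vectors $m$ of non-negative integers. Values $m_i>d_i$ may be allowed, since they are never optimal. Player $i$ plays white exactly when at least $d_i-m_i$ of its neighbors were white.

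We record one way to rule out recovery and one way to ensure it. A non-empty set $S$ is *cohesive* if every $i\in S$ has more than $m_i$ neighbors in $S$.

**Proposition 2.2.** *If $m$ is $K$-recovering, then every cohesive set has more than $K$ players.*

*Proof.* A cohesive set that starts black stays black. ∎

A player *settles* along a trajectory if it is white from some time on.

**Proposition 2.3.** *Fix an order on the players and a trajectory. Suppose that each player either settles or has a tolerance at least equal to its number of later neighbors. Then every player settles.*

*Proof.* Use induction along the order. A player of the second kind settles once its earlier neighbors have settled. ∎

We define the *irregularity* of $G$ as
$$\iota(G)=\frac12\sum_{ij\in E}\left|\frac1{d_i}-\frac1{d_j}\right|.$$
Suppose every tolerance equals the number of later neighbors. Each edge then costs the inverse degree of its earlier end. Since $\sum_{ij\in E}(1/d_i+1/d_j)=n$, the total cost lies between $n/2-\iota(G)$ and $n/2+\iota(G)$. Ordering by non-increasing degree gives the lower value. This is the argument of [1] for the bound $n/2$, and it shows that
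$$\sigma^K(G)\ge\iota(G)\ge0.\tag{1}$$

## 3 An Overview of the Results

Let $n^*(K)$ be the largest number of players in a network that meets the bound. Our main theorem shows in particular that this number is finite.

**Theorem 3.1.** *There is an absolute constant $c$ such that the following hold for every $K\ge50$, where $R_K=2^{K/5+c\log^2K}$.*

1. *We have $2^{K/5-4}\le n^*(K)<R_K$.*
2. *For every $n\ge R_K$, with the maximum taken over all networks on $n$ players,*
$$\frac n2-35\,n\,2^{-K/5}\ \le\ \max_G\mu^K(G)\ \le\ \frac n2-\frac n{R_K}.$$

Let $n^*_\triangle(K)$ be the analogue of $n^*(K)$ for triangle-free networks.

**Theorem 3.2.** *For every $\varepsilon>0$ and all sufficiently large $K$, we have $K^{2-\varepsilon}\le n^*_\triangle(K)\le4K^2$. Moreover, for every $K$, each triangle-free network on $n>4K^2$ players has $\sigma^K(G)\ge n/(12900K^7)$.*

**Theorem 3.3.** *Given a regular network $G$ and an integer $K$, it is NP-hard to decide whether $\mu^K(G)<n/2$.*

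## 4 On Networks That Meet the Bound

We first bound the saving on a class of networks built from cliques. We then specialize to trees of cliques.

### 4.1 Clique-Expansions

The following operation is also known as inflation or truncation.

**Clique-expansion procedure.** Let $H$ be a connected $d$-regular multigraph without loops, where $d\ge3$. Create one player for each end of each edge. Join the $d$ players at each node of $H$ into a clique. Also join the two players of each edge, and call them *partners*. The result is a $d$-regular network $G$, the *clique-expansion* of $H$.

For $K\ge d$, let $\nu^K(H)$ be the largest number of edge-disjoint paths in $H$ that have more than $K/d$ nodes each. Paths do not repeat nodes, and parallel edges are distinct.

**Lemma 4.1.** *Let $G$ be the clique-expansion of $H$ and let $K\ge d$. If the tolerances $m$ admit no cohesive set of at most $K$ players, then*
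$$\sum_i m_i\ge|E|-\nu^K(H).$$
*In particular, $\sigma^K(G)\le\nu^K(H)/d$.*

*Proof.* List each clique by non-decreasing tolerance. Let $P_i$ be the initial segment that ends at player $i$, and set $\delta_i=m_i-(|P_i|-1)$. The numbers $|P_i|-1$ sum to $n(d-1)/2$, so
$$|E|-\sum_i m_i=\sum_i\left(\tfrac12-\delta_i\right).\tag{2}$$
If $\delta_i<0$, then $P_i$ is cohesive and has at most $d\le K$ players. Therefore every $\delta_i$ is non-negative.

For each $i$ with $\delta_i=0$, form the *group* $\Gamma=\{j\in P_i:m_j=m_i\}$, and write $P(\Gamma)=P_i$. Different groups in one clique have different tolerances, so the groups are disjoint. On a group of size $g$, the values of $\delta$ are $0,1,\dots,g-1$. A player in no group is *free*, and has $\delta_i\ge1$.

Let $J$ be the multigraph whose nodes are the groups and the free players, with one edge for each pair of partners. The degree of a node of $J$ is its number of players. Define its *charge* as the sum of $\frac12-\delta_i$ over those players. A group of size $g$ has charge
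$$\frac g2-\binom g2=\left(1-\frac g2\right)-\binom{g-1}2,$$
and a free player has charge at most $(1-\frac12)-1$.

Over a component of $J$, the terms $1-\frac12\deg$ sum to the number of nodes minus the number of edges. This is $1$ for a tree and at most $0$ otherwise. Hence every component has charge at most $1$. A component of positive charge is a tree with no free player and no group of size three or more. It is therefore a path of groups $\Gamma_1,\dots,\Gamma_r$.

Such a path may visit a clique several times. We extract a segment that does not. For $a\le b$, let $S_{a,b}=P(\Gamma_a)\cup\dots\cup P(\Gamma_b)$. Call the interval $[a,b]$ *admissible* if $\Gamma_a,\dots,\Gamma_b$ lie in distinct cliques, and either $a=1$ or $\Gamma_{a-1}\subseteq S_{a,b}$. The interval $[1,1]$ is admissible. Choose an admissible interval with $b$ as large as possible.

We claim that $b=r$ or $\Gamma_{b+1}\subseteq S_{a,b}$. Suppose that $b<r$. Since $[a,b+1]$ is not admissible, $\Gamma_{b+1}$ shares a clique with some $\Gamma_k$, where $a\le k\le b$. Their initial segments are nested. If $P(\Gamma_k)\subseteq P(\Gamma_{b+1})$, then $[k+1,b+1]$ is admissible, contrary to the choice of $b$. Thus $P(\Gamma_{b+1})\subseteq P(\Gamma_k)$, which proves the claim.

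It follows that $S_{a,b}$ contains the partner of every member of $\Gamma_a,\dots,\Gamma_b$. For $a\le k\le b$, each player of $P(\Gamma_k)$ has $|P(\Gamma_k)|-1$ neighbors in that segment. This number exceeds its tolerance if the player is outside $\Gamma_k$. It equals its tolerance if the player is in $\Gamma_k$, and then the partner supplies one more neighbor. So $S_{a,b}$ is cohesive, and $d(b-a+1)\ge|S_{a,b}|>K$.

Each component of positive charge thus yields a path in $H$ with more than $K/d$ nodes, made of edges of that component. These paths are edge-disjoint, so (2) is at most $\nu^K(H)$. The last statement follows from Proposition 2.2 and $|E|=nd/2$. ∎

### 4.2 Trees of Cliques

For $j\ge1$ we construct a $5$-regular multigraph $H_j$. Start from a root with five children. Then, $j-1$ times, give four children to a leaf of least depth. The resulting tree has $j$ internal nodes and $3j+2$ leaves. At each leaf $x$, add two nodes $y$ and $z$, with double edges $xy$ and $xz$ and a triple edge $yz$.

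The clique-expansion $G_j$ of $H_j$ has $n_j=50j+30$ players. If the tree has depth $D$, then it has at least $5\cdot4^{D-2}$ leaves. Each leaf accounts for $15$ players, so
$$n_j\ge4^{D+1}.\tag{3}$$

**Proposition 4.2.** *The network $G_j$ meets the bound whenever $K\ge5\log n_j+15$.*

*Proof.* A path in $H_j$ has at most $2D+1$ nodes of the tree, and at most two added nodes at each end. By (3), we have $5(2D+5)\le5\log n_j+15\le K$. Hence $\nu^K(H_j)=0$, and we apply Lemma 4.1 and (1). ∎

**Proposition 4.3.** *For all $K\ge50$ and $n\ge80$, some network on $n$ players has $\sigma^K(G)\le10\,n\,2^{-K/5}+25$.*

*Proof.* Choose $j$ with $0\le n-n_j\le49$, and set $h=\lfloor(K-25)/10\rfloor$. Then $2h+5\le K/5$ and $h\ge(K-34)/10$.

If $D\le h$, then $\nu^K(H_j)=0$. Otherwise, delete the tree edges whose lower end has depth at most $D-h$. No path with more than $2h+5$ nodes survives, so $\nu^K(H_j)$ is at most the number of deleted edges. In both cases, (3) gives
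$$\nu^K(H_j)\le\tfrac53\,4^{D-h}\le\tfrac5{12}\,n\,4^{-h}\le50\,n\,2^{-K/5}.$$

Form $G$ by attaching a path of $n-n_j$ new players to one player of $G_j$, and take optimal tolerances $m$ on $G$. A set that is cohesive in $G_j$ is cohesive in $G$, so Lemma 4.1 applies to the restriction of $m$. At most one player of $G_j$ has degree $6$ in $G$, and for that player $m_i/5-m_i/6\le1/5$. Therefore
$$\mu^K(G)\ge\frac{n_j}2-\frac{\nu^K(H_j)}5-\frac15\ge\frac n2-10\,n\,2^{-K/5}-25.\qquad∎$$

## 5 On Savings over General Networks

We now show that no network improves on the exponent $1/5$. We describe a local structure that saves one unit of tolerance, find it in large connected sets, and then pack many copies of it.

### 5.1 Guarded Trees and Triggers

**Definition 5.1.** A *guarded tree* is a pair $(T,Z)$ of disjoint sets of players such that:

- $T$ induces a tree with at least two players;
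- $Z$ is independent, and possibly empty;
- each $z\in Z$ has exactly two neighbors in $T$, and these two are adjacent.

It is a *$K$-trigger* if $|\mathcal N(Z)|>K$, or if the two sides $T_o,T_e$ of the bipartition of $T$ satisfy $|\mathcal N(T_o)|>K$ and $|\mathcal N(T_e)|>K$.

**Lemma 5.2.** *Let $(T,Z)$ be a $K$-trigger. Suppose that $m_i=d_i-1$ on $T$ and $m_i=d_i-2$ on $Z$. If at most $K$ players start black, then every player of $T$ settles.*

*Proof.* One white neighbor makes a player of $T$ white at the next step. It suffices to find a time at which $T_o$ and $T_e$ each contain a white player. Indeed, for every large $\ell$, each player of $T$ is reached from one of these two by a walk of length $\ell$ in $T$.

If $|\mathcal N(T_o)|>K$ and $|\mathcal N(T_e)|>K$, then both neighborhoods contain a white player at time $0$. So time $1$ has the required property.

Suppose instead that $|\mathcal N(Z)|>K$. Since $Z$ is independent, the set $Z\cup\mathcal N(Z)$ has more than $|Z|+K$ players. More than $|Z|$ of them start white. Hence for some $z\in Z$, at least two players among $z$ and its neighbors start white. Then $z$ is white at time $0$ or at time $1$. One step later its two neighbors in $T$ are white, and they lie on opposite sides. ∎

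Triggers are *separated* if their sets $T\cup Z$ are pairwise disjoint and no edge joins two of these sets.

**Lemma 5.3.** *If $G$ contains $p$ separated $K$-triggers whose players have degree at most $\Delta$, then $\sigma^K(G)\ge p/(2\Delta)$.*

*Proof.* Order the players with the trees first, the sets $Z$ next, and all other players last. Order each tree so that every player but the first has exactly one earlier neighbor. Give each player its number of later neighbors as tolerance. Then subtract one at the first player of each tree.

These tolerances equal $d_i-1$ on the trees and $d_i-2$ on the sets $Z$. They are $K$-recovering by Lemma 5.2 and Proposition 2.3. Their cost is at most $n/2+\iota(G)-p/\Delta$, so $\sigma^K(G)\ge p/\Delta-\iota(G)$. Adding (1) gives the result. ∎

### 5.2 Finding a Guarded Tree

Throughout this subsection we work in a connected graph $F$ with maximum degree at most $\Delta$ and no induced tree on more than $L$ players, where $L,\Delta\ge2$ are integers. We set
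$$M=L\Delta^2,\qquad\beta=\log M,\qquad\lambda=2^{2/5}.$$
The constant $5$ enters through the following two inequalities.

**Lemma 5.4.** *For every integer $s\ge2$, we have $s\lambda^{-(s+1)}\le1$ and $\lambda^{-s}+(s-1)\lambda^{-(s+2)}\le1$.*

*Proof.* The first inequality reads $s^5\le4^{s+1}$. It holds for $s=2,3,4$, with equality at $s=4$, and it persists because $(5/4)^5<4$.

For the second, note that $\lambda>1.31$ and $\lambda^{-2}<0.6$. It is enough to check that $1+0.6(s-1)\le1.31^s$. This holds for $s=2,3$, and afterwards the right side grows by more than $0.6$ at each step. ∎

A *region* is a pair $(v,C)$ where $C$ is non-empty, $v\notin C$, and $C\cup\{v\}$ is connected. Let $A$ be the set of neighbors of $v$ in $C$. The *pieces* of the region are the components of $C\setminus A$. Each piece has a neighbor in $A$, so there are at most $\Delta(\Delta-1)$ pieces.

A piece is *large* if it has at least $|C|/M$ players. When $|C|\ge M$, the set $A$ and the other pieces hold at most $\Delta^2|C|/M$ players in total. The large pieces $D_1,\dots,D_s$ then satisfy
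$$\sum_j|D_j|\ge\left(1-\frac1L\right)|C|.\tag{4}$$

For each $D_j$ we choose a *gate* $a_j\in A$ with a neighbor in $D_j$, so that $(a_j,D_j)$ is a region. If some player of $A$ has neighbors in two large pieces, we make one such player the gate of two of them. Thus either two gates coincide, or the gates are *private*, meaning that $a_j$ has no neighbor in $D_k$ for $k\ne j$.

**Lemma 5.5.** *Every region $(v,C)$ has a guarded tree with $v\in T$ and $T\cup Z\subseteq C\cup\{v\}$ such that*
$$\lambda^\gamma\tau^\beta\ge|C|/M,\qquad\text{where }\ \gamma=|\mathcal N(Z)\cap(C\cup\{v\})|\ \text{ and }\ \tau=|T|-1.$$

*Proof.* We use induction on $|C|$. If $|C|\le M$, take an edge from $v$ into $C$ and $Z=\emptyset$. Otherwise, apply the induction hypothesis to each region $(a_j,D_j)$. This gives guarded trees $(T_j,Z_j)$ with parameters $\gamma_j$ and $\tau_j$. Note that $Z_j\subseteq D_j$, that $v$ has no neighbor in any piece, and that no edge joins two pieces.

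*Case 1: two gates coincide, or the gates are private and two of them are non-adjacent.* Call these gates $a_1$ and $a_2$, with $\tau_1\le\tau_2$. Then $(T_1\cup T_2\cup\{v\},Z_1)$ is a guarded tree with $\gamma\ge\gamma_1$ and $\tau\ge2\tau_1$. Since $2^\beta=M$,
$$\lambda^\gamma\tau^\beta\ge M\lambda^{\gamma_1}\tau_1^\beta\ge|D_1|\ge|C|/M.$$

*Case 2: the gates are private and pairwise adjacent.* For each $j$ we build a candidate with $T=T_j\cup\{v\}$ and $\gamma\ge\gamma_j+g_j$, where the gains $g_j$ satisfy
$$\sum_j\lambda^{-g_j}\le1.\tag{5}$$
If $s=1$, we take $Z=Z_1$ and $g_1=0$.

Suppose that $s\ge2$, and let $b_j\ge1$ be the number of neighbors of $a_j$ in $D_j$. For candidate $j$, choose $k\ne j$ with $b_k$ as large as possible, and set $Z=Z_j\cup\{a_k\}$. The only neighbors of $a_k$ in $T$ are the adjacent players $v$ and $a_j$, and $a_k$ has no neighbor in $Z_j$. So $(T,Z)$ is a guarded tree.

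The neighbors of $a_k$ include $v$, the other $s-1$ gates, and $b_k$ players of $D_k$. Among these, only $a_j$ may already be counted in $\gamma_j$. If it is, then $a_j$ has a neighbor in $Z_j$ as well as one in $T_j$, and so $b_j\ge2$. We may therefore take
$$g_j=s+\max_{k\ne j}b_k-\mathbf 1[b_j\ge2].$$
If exactly one of the $b_j$ is at least $2$, then one gain equals $s$ and the others are at least $s+2$. Otherwise all gains are at least $s+1$. In both situations, (5) follows from Lemma 5.4.

By (5), some $j$ satisfies $\lambda^{g_j}|D_j|\ge\sum_k|D_k|$. Its candidate has $\tau=\tau_j+1$ with $\tau_j\le L-1$, so $(\tau/\tau_j)^\beta\ge L/(L-1)$. Using (4),
$$\lambda^\gamma\tau^\beta\ge\frac L{L-1}\cdot\frac{\lambda^{g_j}|D_j|}M\ge\frac{|C|}M.\qquad∎$$

The equality case $s=4$ corresponds to a clique on $v$ and four gates, as in Section 4.2. We next join two rooted trees, locating them by the path argument of Gyárfás [11].

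**Lemma 5.6.** *If $F$ has $n\ge3M$ players, then it has a guarded tree with*
$$|\mathcal N(Z)|\ge5\log\frac n{3M^{2+\log L}}-1.$$

*Proof.* Let $v_0$ be any player and let $C_0$ consist of all other players. As long as $(v_i,C_i)$ has exactly one large piece, let $C_{i+1}$ be that piece and $v_{i+1}$ its gate. The players $v_0,\dots,v_i$ induce a path, so $i\le L-1$. By (4) and induction,
$$|C_i|\ge(1-1/L)^i(n-1)\ge(n-1)/e\ge n/3\ge M.$$
The process therefore ends at a region $(v,C)$ with at least two large pieces, each having at least $n/(3M)$ players.

Choose two of them, $D_1$ and $D_2$, whose gates coincide or are private. Lemma 5.5 gives guarded trees $(T_j,Z_j)$ in the regions $(a_j,D_j)$ with $\lambda^{\gamma_j}L^\beta\ge n/(3M^2)$. Since $L^\beta=M^{\log L}$,
$$\gamma_j\ge\frac52\log\frac n{3M^{2+\log L}}.$$

Set $T=T_1\cup T_2$ if the gates are equal or adjacent, and $T=T_1\cup T_2\cup\{v\}$ otherwise. Then $(T,Z_1\cup Z_2)$ is a guarded tree. The sets counted by $\gamma_1$ and $\gamma_2$ share at most a common gate, and the result follows. ∎

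### 5.3 Packing Triggers

We return to an arbitrary network $G$ and write $\sigma=\sigma^K(G)$. A player is *ordinary* if its degree is less than $4K$ and equals the degree of each of its neighbors.

**Lemma 5.7.** *At most $132K^2\sigma$ players are not ordinary.*

*Proof.* Call a player *high* if its degree is at least $4K$, and *low* otherwise. Let $h$ be the number of high players. Let $u$ be the number of edges that have a low end and join players of different degrees. Each such edge contributes at least $1/(32K^2)$ to $\iota(G)$, so (1) gives $u\le32K^2\sigma$. At most $2u$ low players are not ordinary.

To bound $h$, order the players by non-increasing degree. Give each low player its number of later neighbors as tolerance. Give each high player its number of low neighbors plus $K$. Whenever at most $K$ high players are black, all high players are white at the next step. So these tolerances are $K$-recovering by Proposition 2.3.

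The terms $K$ cost at most $h/4$ in total. The remaining cost is at most $\frac12(1/d_i+1/d_j)$ for each edge $ij$ with a low end. At least $h-u$ players lie on no such edge. Hence
$$\mu^K(G)\le\frac h4+\frac{n-h+u}2,$$
which gives $h\le4\sigma+2u$. Finally, $h+2u\le4\sigma+4u\le132K^2\sigma$. ∎

**Lemma 5.8.** *An induced tree on $2K+1$ ordinary players, with $Z=\emptyset$, is a $K$-trigger. Every connected set of at least*
$$B_K=4\,(32K^3)^{3+\log K}\,2^{K/5}$$
*ordinary players contains a $K$-trigger with $|T|\le2K+1$.*

*Proof.* Let $T_o$ be the larger side of the tree, so that $|T_o|>K$. We have $T_o\subseteq\mathcal N(T_e)$. The players of $T$ and their neighbors all have the same degree, so counting the edges that leave $T_o$ gives $|\mathcal N(T_o)|\ge|T_o|$. This proves the first statement.

For the second, we may now assume that the set has no induced tree on more than $2K$ players. Apply Lemma 5.6 to the graph it induces, with $L=2K$, $\Delta=4K$ and $M=32K^3$. We get $|\mathcal N(Z)|\ge K+5\log(4/3)-1>K$. ∎

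**Lemma 5.9.** *Suppose that $n\ge B\ge1$, and that every connected set of at least $B$ ordinary players contains a $K$-trigger with $|T|\le2K+1$. Then $\sigma\ge n/(2580K^5B)$.*

*Proof.* Take a maximal separated family of $K$-triggers that consist of ordinary players and have $|T|\le2K+1$. By Lemma 5.3, it has at most $8K\sigma$ members. Each set $T\cup Z$ has at most $4K(2K+1)\le12K^2$ players. Together with its neighbors it has at most $48K^3$.

Let $Y$ consist of these players, their neighbors, and all players that are not ordinary. By Lemma 5.7,
$$|Y|\le384K^4\sigma+132K^2\sigma\le516K^4\sigma.$$

By maximality, each component of $G-Y$ has fewer than $B$ players. In particular $Y$ is not empty, so each component has a neighbor in $Y$. That neighbor is adjacent to an ordinary player, and thus has degree less than $4K$. There are therefore at most $4K|Y|$ components, and
$$n\le(1+4KB)|Y|\le2580K^5B\sigma.\qquad∎$$

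*Proof of Theorem 3.1.* Choose $c$ so that $R_K\ge2580K^5B_K$ for all $K\ge50$. By Lemmas 5.8 and 5.9, every network on $n\ge R_K$ players has a saving of at least $n/R_K$. This gives both upper bounds.

By Proposition 4.2, the network $G_j$ meets the bound whenever $50j+30\le2^{K/5-3}$. Since $2^{K/5-3}\ge128$, we get $n^*(K)\ge2^{K/5-3}-50\ge2^{K/5-4}$. Finally, for $n\ge R_K\ge2^{K/5}$, the saving in Proposition 4.3 is at most $35\,n\,2^{-K/5}$. ∎

## 6 On Triangle-Free Networks

### 6.1 Upper Bounds

Fox, Loh and Sudakov [8, Theorem 1] prove that every connected triangle-free graph on $n$ vertices has an induced tree on at least $\sqrt n$ vertices. By the first statement of Lemma 5.8, we may then apply Lemma 5.9 to a triangle-free network with $B=4K^2+1\le5K^2$. This gives $\sigma^K(G)\ge n/(12900K^7)$ for $n>4K^2$, and hence $n^*_\triangle(K)\le4K^2$.

### 6.2 Lower Bounds

Our construction is a regular, iterated version of the example in the remark that closes Section 3 of [8]. Fix an even integer $t\ge2$ and set $d=t+1$. We use two kinds of *blocks*, each with a distinguished player called its *port*.

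- A *theta* is a copy of $K_{2,t}$, with two *poles* and $t$ *middle* players. Its port is the first pole.
- A *cap* starts from the bipartite graph with edges $x_iy_{i+k}$, where $i\in\mathbb Z/d^2\mathbb Z$ and $0\le k<d$. Delete the induced matching $\{x_{id}y_{id}:0\le i<t/2\}$, and join a new player, the port, to its $t$ ends.

A cap is connected and triangle-free, and has $2d^2+1$ players. Its port has degree $d-1$ and its other players have degree $d$.

**Branch procedure.** To attach an object to a player is to join the port of a new copy of it to that player. A branch of level $0$ is a cap. A branch of level $\ell\ge1$ has thetas $\Theta_1,\dots,\Theta_t$, and its port is that of $\Theta_1$. For $k<t$, attach $\Theta_{k+1}$ to the second pole of $\Theta_k$. Attach a cap to the second pole of $\Theta_t$. To each middle player, attach one branch of level $\ell-1$ and $d-3$ caps.

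Let $G_{t,h}$ be obtained by attaching a branch of level $h$ to the port of one more cap, the *root*. This network is $d$-regular and triangle-free, and it has at least $t^{2h}$ players. We set $f_\ell=3d^4(3t)^\ell$. A cap has at most $f_0$ players, and so does a theta together with the caps attached to it.

**Proposition 6.1.** *The network $G_{t,h}$ meets the bound whenever $K\ge2f_h$.*

*Proof.* Let $m$ be $K$-recovering. The blocks form a rooted tree. For a block $Q$, let $U_Q$ be the union of $Q$ and its descendants. The *surplus* of $Q$ is the total tolerance of $U_Q$ minus the number of edges inside $U_Q$. The block is *tight* if its surplus is zero. A *support* of $Q$ is a set $S\subseteq U_Q$ that contains the port $u$, such that $u$ has at least $m_u$ neighbors in $S$ and every other $i\in S$ has more than $m_i$.

We prove by induction from the leaves that every surplus is non-negative, and that every tight block other than the root has a small support. The size allowed is $f_0$ for a cap, and
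$$\phi_{\ell,k}=tf_{\ell-1}+(t-k+1)(f_0+f_{\ell-1})\le f_\ell$$
for the theta $\Theta_k$ of a branch of level $\ell$.

Consider a block $Q$. For $i\in Q$, let $m_i'$ be $m_i$ minus the number of tight children attached to $i$. For $X\subseteq Q$, let $X^+$ be the union of $X$ with the supports of the tight children attached to its members. By induction, $|X^+|\le2f_h\le K$.

If $X$ is non-empty and each $i\in X$ has more than $m_i'$ neighbors in $X$, then $X^+$ is cohesive. Proposition 2.2 excludes this. Removing players one at a time, we can therefore order $Q$ so that each $i$ has at most $m_i'$ later neighbors in $Q$. Writing $e(Q)$ for the number of edges inside $Q$, we obtain
$$\operatorname{surplus}(Q)=\Big(\sum_{i\in Q}m_i'-e(Q)\Big)+\sum_{\text{non-tight children }Q'}\big(\operatorname{surplus}(Q')-1\big)\ge0.$$

Suppose that $Q$ is tight and is not the root. Then each $i$ has exactly $m_i'$ later neighbors. Let $X$ be the set of players reached from the port by increasing paths in $Q$. It contains all later neighbors of its members, and each member other than the port has an earlier neighbor in $X$. So $X^+$ is a support, which settles the case of a cap.

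Now let $Q=\Theta_k$ in a branch of level $\ell$. At each player with two earlier neighbors in $X$, we may drop the support of one attached child from $X^+$ and still have a support. There are two cases.

- Suppose that $k=t$, or the second pole is outside $X$, or it has at least two earlier neighbors in $X$. Then no support of $\Theta_{k+1}$ is needed. The size is at most $f_0+tf_{\ell-1}\le\phi_{\ell,k}$.
- Otherwise the second pole is in $X$, and exactly one middle player of $X$ precedes it. Every other middle player of $X$ follows both poles, so we drop the support of its branch. The size is at most $f_0+f_{\ell-1}+\phi_{\ell,k+1}=\phi_{\ell,k}$.

This completes the induction. At the root it gives $\sum_i m_i\ge|E|$, so the cost of $m$ is at least $n/2$. ∎

*Proof of Theorem 3.2.* Only the lower bound on $n^*_\triangle(K)$ remains. For fixed $t$ and large $K$, take the largest $h$ with $2f_h\le K$. Then $(3t)^h>K/(18td^4)$, and
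$$n^*_\triangle(K)\ge t^{2h}\ge\left(\frac K{18td^4}\right)^{2\log t/\log(3t)}.$$
It suffices to choose $t$ so that the exponent exceeds $2-\varepsilon$. ∎

## 7 On the Complexity of Meeting the Bound

On a clique-expansion, a longest path nearly determines the least $K$ at which the bound is met.

**Proposition 7.1.** *Let $G$ be the clique-expansion of a connected loopless $d$-regular multigraph $H$ with $d\ge3$. Let $\ell$ be the number of nodes on a longest path of $H$. Then $\sigma^K(G)=0$ for $K\ge d\ell$, and $\sigma^K(G)>0$ for $K<(d-1)\ell$.*

*Proof.* The first statement follows from Lemma 4.1. For the second, let $T$ contain both players of each edge of a longest path. Add one more player from each of the two end cliques, chosen so that they are not partners. This is possible since $d\ge3$.

The set $T$ induces a path, and each of its sides has a player in each of the $\ell$ cliques. Each side thus has at least $(d-1)\ell>K$ neighbors. So $(T,\emptyset)$ is a $K$-trigger, and Lemma 5.3 applies. ∎

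*Proof of Theorem 3.3.* Deciding whether a connected cubic graph has a Hamiltonian path is NP-complete [9, problem GT39]. Given such a graph on $N$ nodes, replace each edge by $N$ parallel edges. The resulting multigraph is $d$-regular with $d=3N$. Let $G$ be its clique-expansion, which has $3N^2$ players, and let $K=d(N-1)$.

If there is no Hamiltonian path, then $K\ge d\ell$ and $G$ meets the bound. If there is one, then $K<(d-1)N=(d-1)\ell$ and $\mu^K(G)<n/2$. ∎

## 8 Conclusion

We studied how much is saved by guarding a network against only $K$ deviations. Nothing need be saved on networks of up to about $2^{K/5}$ players, and on much larger networks the least saving per player is about $2^{-K/5}$. Both estimates are sharp up to a factor $2^{O(\log^2K)}$. Without triangles, the largest network that meets the bound has $K^{2-o(1)}$ players. We also showed that deciding whether a regular network falls below the bound is NP-hard when $K$ is part of the input.

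Several questions remain open. The networks of Proposition 4.2 have $50j+30$ players. By (1), a network of odd order that meets the bound is regular of even degree, and we do not know whether the constant $5$ is still attained in that case. In Section 5, it would be interesting to replace the factor $2^{O(\log^2K)}$ by a constant. In Section 6, we determined the exponent of $n^*_\triangle(K)$, but not that of the least saving per player. In Section 7, we left open the exact complexity class of the problem and its complexity for fixed $K$.
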